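\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A Converse to the Logarithmic Law for Neural Basis Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Basis Models (NBMs) scale to many features by building all $D$ shape functions from a few shared, learned bases. The usual guideline is that $O(\log D)$ bases are enough. This holds for shape functions of bounded norm in a reproducing kernel Hilbert space, but learned bases are not tied to a kernel, and might achieve the same for much richer classes. We determine how much richer these classes can be. If, in an arbitrary class of bounded real functions, any $D$ members can be uniformly $\eps$-approximated with $O(\eps^{-2}\log D)$ bases, then any $D$ members are close to a kernel ball of radius $(\log\log D)^{O(1)}$. Consequently $(\log\log D)^{O(1)}$ bases already suffice in mean square, under every data distribution. This improves the known radius $O(\sqrt{\log D})$ exponentially. It is optimal up to the exponent: an explicit class obeys the same law and needs radius $(\log\log D)^{1-o(1)}$. We give a formula for the worst radius under a general dependence on $\eps$. We also show that beyond the logarithmic regime, learned bases can beat the random projection bound for every kernel by a power of $\log D$. Finally, boosted trees need $\Theta(\log^2D)$ bases in mean square, and $\Theta(\log^4D)$ with pairwise interactions.
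\end{abstract}

\section{Introduction}

Generalized additive models (GAMs)~\cite{ht} are used when a prediction has to be inspected. They assign one \emph{shape function} to each feature, and the plots of these functions describe the whole model. Fitting a separate tree ensemble~\cite{lcg} or network~\cite{nam} for each of $D$ features becomes expensive as $D$ grows. The Neural Basis Model (NBM) of Radenovic, Dubey and Mahajan~\cite{nbm} instead learns $B$ functions once and writes every shape function as a linear combination of them.

The value of this idea depends on how $B$ has to grow with $D$. In~\cite{nbm}, $B=100$ works for $D$ between $8$ and $146{,}016$. The explanation offered there, and repeated since~\cite{zmj}, is that $B=O(\log D)$ suffices. It is derived for a ball in a reproducing kernel Hilbert space (RKHS) with exponentially decaying spectrum, by adding up $D$ truncation errors. If we ask for accuracy $\eps$ in each shape function, no spectral decay is needed. Random projection gives $B=O(\eps^{-2}\log D)$ for a ball of any bounded kernel~\cite{jl,cp,ss}, and the factor $\log D$ is necessary even for indicators of distinct points~\cite{alon}. We call this bound the \emph{logarithmic law}.

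Both arguments start from a kernel, whereas the appeal of an NBM is that its bases are unrestricted. In this work we ask which classes of shape functions obey the logarithmic law when the bases may be any functions at all. We show that they are kernel classes up to a power of $\log\log D$, and that this loss cannot be removed.

We make four contributions.
(i) We prove a converse to random projection for all bounded real-valued classes. The logarithmic law forces any $D$ functions to lie near a kernel ball of radius $(\log\log D)^{O(1)}$. So whenever it holds uniformly, exponentially fewer bases suffice in mean square.
(ii) We construct classes that match this bound up to the exponent, for the rate $\eps^{-2}$ and for slower rates. In particular, the logarithmic law does not characterize kernel balls.
(iii) For classes that need a higher power of $\log D$, we bound the uniform number of bases from below in terms of the kernel radius. We also show that the random projection bound can have the wrong exponent, even for the best kernel.
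(iv) We find the exact order of the number of bases that boosted trees need in mean square, for every order of interaction.

\section{Related work}

The number of bases needed for uniform accuracy is the approximate rank of a matrix~\cite{alsv}, or equivalently a Kolmogorov width~\cite{kmr}. The smallest kernel radius is its approximate $\gamma_2$ norm, also called the max-norm. The known relations between the two are $\gamma_2\lesssim\sqrt{\rank}$ and $\rank\lesssim\gamma_2^2\log D$, at fixed accuracies~\cite{lmss,ss,ls}. The second is a standard explanation for the low rank of large data matrices~\cite{ut,bud}. Our work concerns the reverse implication, under the assumption that \emph{every} set of rows has small approximate rank. Mean-square versions appear in the study of random features~\cite{rr} and of probabilistic dimension complexity~\cite{kms}.

The closest earlier result is due to Johnson and Naor~\cite{jn}. They consider normed spaces in which any $n$ points can be mapped linearly, with bounded distortion, into a subspace of dimension $O(\log n)$. They prove that such spaces are almost Euclidean, but need not be isomorphic to Hilbert space. Our results have the same shape. Their proof uses linearity to evaluate the map on Gaussian sums, which is unavailable here: our bases are arbitrary functions and our errors are additive. Our example borrows from theirs the idea of splitting every finite set into a part of logarithmic dimension and a Euclidean part.

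Several other ideas come from earlier work. Hambardzumyan, Hatami and Hatami~\cite{hhh} used sparse graphs to obtain matrices that are locally simple and globally hard. A single such graph does not give our separation, and we average many of them at different scales. Our upper bound combines Pisier's regular version of Milman's ellipsoid~\cite{pisier} with the minimax and subsampling argument used for sample compression~\cite{my,hks}. The improvement over random projection uses the non-rigidity of Walsh matrices, found by Alman and Williams~\cite{aw} and transferred to $L_1$ by Malykhin~\cite{mal}. The result for trees uses the Hilbert matrix and tensor products, as in work on thresholds and boxes~\cite{kmr,mnt,sy}.

\section{Method}

\subsection{Background}

\paragraph{Neural Basis Model (NBM)~\cite{nbm}.}
A GAM predicts $g(\boldsymbol x)=f_0+\sum_{i=1}^Dw_if_i(x_i)$. An NBM replaces each $f_i$ by
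\begin{equation}\label{eq:nbm}
\tilde f_i=\sum_{k=1}^Ba_{ik}h_k,
\end{equation}
with the same $h_1,\dots,h_B$ for all $i$. We place no restriction on these bases.

Throughout, $\cF$ is a class of functions from a set $\cX$ to $[-1,1]$. Taking $\cX=\bbR^2$ covers pairwise interactions. We write $\log$ for the binary logarithm and $\Lambda=\log\log D$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}
Each of the following is the least value, at least $1$, that works for all $f_1,\dots,f_D\in\cF$.
\begin{itemize}
\item $B_\infty(D,\eps)$: there is a model~\eqref{eq:nbm} with this many bases and $|f_i(x)-\tilde f_i(x)|\le\eps$ for all $i,x$.
\item $B_2(D,\eps)$: for every distribution $\nu$ of pairs $(i,x)$, there is a model~\eqref{eq:nbm} with this many bases and $\E_\nu(f_i(x)-\tilde f_i(x))^2\le\eps^2$.
\item $R(D,\eps)$: some Hilbert space contains vectors $u_i$ of at most this norm, and vectors $\phi(x)$ of norm at most $1$, with $|f_i(x)-\ip{u_i}{\phi(x)}|\le\eps$ for all $i,x$.
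\end{itemize}
\end{definition}

Thus $R$ is the RKHS radius for the best kernel with diagonal at most $1$. We take distributions to be finitely supported. Rounding the $f_i$ to finitely many values handles general distributions, with an arbitrarily small change in $\eps$.

\paragraph{Plots and predictions.}
$B_\infty$ counts the bases needed to reproduce every plot, including in regions with little data. $B_2$ counts those needed to predict well. Indeed, for $\|w\|_1\le1$ and any joint distribution of the features,
\[
\E(g-\tilde g)^2\le\sum_i|w_i|\,\E\big(f_i(x_i)-\tilde f_i(x_i)\big)^2 .
\]
So $B_2(D,\eps)$ bases lose at most $\eps$ in any $1$-Lipschitz loss. For independent features and $\|w\|_2=1$, the squared error with the best bias term equals $\sum_iw_i^2\operatorname{Var}(f_i-\tilde f_i)$. Over all such tasks, the number of bases needed for squared error $\eps^2$ is therefore $B_2(D,\eps)$, up to one constant basis.

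\paragraph{Kernels and bases.}
The next proposition collects what standard tools give. It shows that $B_2$ and $R^2$ are the same quantity, up to the dependence on accuracy.

\begin{proposition}\label{prop:basic}
For $\eps\ge0$ and $0<\eta\le1/2$,
\[
B_\infty(D,\eps+\eta)\le\frac{C R(D,\eps)^2\log 2D}{\eta^2},\qquad
B_2(D,\eps+\eta)\le\frac{3R(D,\eps)^2}{\eta^2},\qquad
R(D,3\eta)\le2\sqrt{B_2(D,\eta)} .
\]
\end{proposition}

\subsection{Our results}

\paragraph{The logarithmic law.}
We say that $\cF$ obeys the logarithmic law with constant $\kappa_0\ge1$ if
\begin{equation}\label{eq:law}
B_\infty(D,\eps)\le\kappa_0\,\eps^{-2}\log 2D\qquad\text{for all }D\ge1,\ 0<\eps\le1/2 .
\end{equation}

\begin{theorem}\label{thm:main}
(a) Every class satisfying~\eqref{eq:law} has, for all $D\ge4$ and $0<\eps\le1/2$,
\[
\max\{R(D,\eps),\,B_2(D,\eps)\}\le\Big(\frac{\kappa_0\log\log D}{\eps}\Big)^{C}.
\]
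(b) There is a class of $C^\infty$ functions on $[0,1]$ that satisfies~\eqref{eq:law} and has, for all large $D$,
\[
R(D,1/4)\ge\frac{c\log\log D}{\log\log\log D},\qquad
B_2(D,1/12)\ge c\Big(\frac{\log\log D}{\log\log\log D}\Big)^2 .
\]
\end{theorem}

\paragraph{Other rates in the accuracy.}
Let $C_0$ be a sufficiently large absolute constant. A \emph{profile} is a function $\kappa:(0,1/200]\to[1,\infty]$, finite at $1/200$, such that $\eps^2\kappa(\eps)$ is non-increasing and at least $C_0$. A class \emph{obeys} $\kappa$ if $B_\infty(m,\eps)\le\kappa(\eps)\log2m$ for all $m$ and all $\eps\le1/200$. Put
\begin{equation}\label{eq:psi}
\Psi_\kappa(D)=\inf_{0<\eps\le1/200}\big\{\log\kappa(\eps)+\eps\log\log D\big\}.
\end{equation}

\begin{theorem}\label{thm:profile}
For every profile $\kappa$ and all sufficiently large $D$,
\[
c\,\Psi_\kappa(D)\le\sup_{\cF\text{ obeys }\kappa}\log R(D,1/4)\le C\,\Psi_\kappa(D).
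\]
\end{theorem}

\paragraph{Higher powers of $\log D$.}
For $p\in\{2,\infty\}$ define the growth exponent
\[
\alpha_p=\sup_{\eps>0}\ \limsup_{D\to\infty}\frac{\log B_p(D,\eps)}{\log\log D}.
\]
Proposition~\ref{prop:basic} and $B_2\le B_\infty$ give $\alpha_2\le\alpha_\infty\le1+\alpha_2$.

\begin{theorem}\label{thm:exp}
(a) Every class with $\alpha_2>0$ has $\alpha_\infty\ge1+\alpha_2/2$. In particular, $B_\infty(D,\eps)\le(\log D)^{1+o(1)}$ for every $\eps>0$ if and only if $R(D,\eps)=(\log D)^{o(1)}$ for every $\eps>0$.

(b) There is a class with $\alpha_2\ge1/2$ and $\alpha_\infty<3/2$.
\end{theorem}

For the class in (b), the bound $R^2\log D$ overestimates the number of bases by a power of $\log D$, along a sequence of values of $D$ and whichever kernel is used. All proofs are in the Appendix.

\subsection{Discussion}

\paragraph{Why $\log\log D$ suffices.}
A bounded matrix of rank $r$ is a pairing between a convex body in $\bbR^r$ and its polar. Both bodies can be cut into $2^{\delta r}$ pieces on which the pairing is Euclidean, with a constant depending only on $\delta$. When $r=O(\log D)$, there are far fewer pieces than functions. We use this to replace $D$ functions by about $\sqrt D$ representatives, with all the differences close to one kernel ball. The representatives belong to $\cF$, so the law applies to them again. After $\log\log D$ rounds few functions are left.

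\paragraph{Why it is needed.}
Each round makes an error, so $J$ rounds have to be run at accuracy about $1/J$. Our example averages $J$ expanders of large girth and very different sizes. For a given $D$, the small graphs are cheap to represent, and the large ones are sparse on any $D$ rows. At most one graph is in between. Its weight is only $1/J$, which pays for a radius of order $J$. A single kernel has to represent all the graphs together, and gains nothing from the averaging.

\section{Comparisons}

\subsection{Comparison with tree baselines}

Explainable Boosting Machines~\cite{lcg,lcgh}, a main baseline for NBMs, build shape functions from the leaves of trees. Let $\mathcal T_d$ be the class of finite combinations of indicators of axis-parallel boxes in $[0,1]^d$, with total absolute weight at most $1$.

\begin{theorem}\label{thm:trees}
Fix $d\ge1$. For the class $\mathcal T_d$, all large $D$ and $D^{-1/4}\le\eps\le2^{-d-2}$,
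\[
B_2(D,\eps)=\Theta_d\big(\eps^{-2}\log^{2d}D\big).
\]
\end{theorem}

So $O(\log D)$ bases cannot match boosted trees in the worst case, even in mean square. The right orders are $\log^2D$ for single features and $\log^4D$ for all $\binom D2$ pairs. For $d=1$ the growth comes from differences between the marginals. If all features have the same continuous marginal, as after a quantile transformation, then $B$ bins of equal probability give squared error at most $4/B$, because each function has total variation at most $2$.

\subsection{Comparison with state of the art}

Table~\ref{tab:sota} evaluates~\eqref{eq:psi} in three cases. The last row shows that a bound at one accuracy leaves room for a power of $\log D$. The doubly logarithmic conclusion therefore requires information at small accuracies.

\begin{table}[h]
\centering
\caption{Largest possible radius $R(D,1/4)$ when $B_\infty(m,\eps)\le\kappa(\eps)\log2m$ for all $m$.}
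\label{tab:sota}
\begin{tabular}{lcc}
\toprule
\textbf{Hypothesis} & \textbf{Upper bound from~\cite{lmss,ls}} & \textbf{This work}\\
\midrule
$\kappa(\eps)=C_0\eps^{-s}$, fixed $s\ge2$ & $O(\sqrt{\log D})$ & $(\log\log D)^{\Theta(1)}$\\
$\kappa(\eps)=C_0\eps^{-2}2^{1/\eps}$ & $O(\sqrt{\log D})$ & $2^{\Theta(\sqrt{\log\log D})}$\\
$\kappa(\eps)=C_0\eps^{-2}$ at one fixed $\eps\le1/200$ & $O(\sqrt{\log D})$ & $(\log D)^{\Theta(\eps)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}

We have shown that the logarithmic law for shared bases characterizes kernel classes up to a power of $\log\log D$, and no more precisely. Whenever the law holds, the number of bases needed for prediction is at most a power of $\log\log D$. Outside this regime, unrestricted bases can improve on the random projection bound by a power of $\log D$.

The results have limitations. They concern the existence of bases, and say nothing about finding them by gradient descent or about the size of the network that computes them. The exponents of $\log\log D$ in the two parts of Theorem~\ref{thm:main} do not match. We also do not determine the smallest $\alpha_\infty$ compatible with a given $\alpha_2$, or the value of $\alpha_\infty$ for trees, which is the question studied in~\cite{kmr}.

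\appendix
\section{Appendix}

\subsection{Notation and basic bounds}

We identify a finite set $S$ of functions with the matrix whose rows are the functions and whose columns are the points. A model with $B$ bases is then a matrix of rank at most $B$. We write $R(S,\eps)$ for the radius needed by $S$, and use this notation also when the functions are not bounded by $1$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Recall that
\begin{equation}\label{eq:trace}
\ip HM\le\|H\|\,\|M\|_*\le\|H\|\sqrt{\rank M}\,\|M\|_F .
\end{equation}
We use four elementary facts.
\begin{enumerate}
\item[(F1)] If every $f\in S$ is a sum of one function from each of $S_1,\dots,S_L$, then $R(S,\sum_l\eps_l)\le\sum_lR(S_l,\eps_l)$. To see this, let $R=\sum_lR_l$ and concatenate the vectors $\sqrt{R_l/R}\,\phi_l$, and likewise $\sqrt{R/R_l}\,u_l$.
\item[(F2)] If $\cX$ is a disjoint union and each function is supported on one part, the radius is at most the largest radius of a part. Use orthogonal spaces for different parts.
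\item[(F3)] Let a finite matrix $S$ have entries in $[-1,1]$, and let $h\ge1$. If the bipartite graph of its nonzero entries has no subgraph of minimum degree greater than $h$, then $R(S,0)\le2\sqrt h$. Indeed, repeatedly deleting a vertex of degree at most $h$ splits $S$ into a matrix with at most $h$ nonzeros per row and one with at most $h$ per column.
\item[(F4)] For finite $S\subseteq\cF$ and $\eps>0$, there is a finite $\cX_0\subseteq\cX$ such that every column is within $\eps$, entrywise, of a column in $\cX_0$. So a representation on $\cX_0$ extends to $\cX$ with additional error $\eps$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Take $u_i,\phi$ with radius $R=R(D,\eps)$. By Carl and Pajor~\cite{cp}, for every $B\ge1$ there is a subspace $V\subseteq\bbR^D$ of codimension at most $B$ on which
\[
\Big\|\sum_iz_iu_i\Big\|\le CR\sqrt{\log(2D)/B}\;\|z\|_1 .
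\]
Choose $B$ so that the factor in front of $\|z\|_1$ is at most $\eta$. By Hahn--Banach, each vector $(\ip{u_i}{\phi(x)})_i$ is within $\eta$ of $V^\perp$ in $\ell_\infty$. This gives the first bound.

For the second, $\frac1B\sum_{k\le B}\ip{\xi_k}{u_i}\ip{\xi_k}{\phi(x)}$ with independent standard Gaussian vectors $\xi_k$ has mean $\ip{u_i}{\phi(x)}$ and variance at most $2R^2/B$. Take $B=\lceil2R^2/\eta^2\rceil$, average over $\nu$, and fix a good draw.

For the third, let $A$ be the matrix of $f_1,\dots,f_D$ on the set given by (F4) at accuracy $\eta$, and let $B=B_2(D,\eta)$. For each distribution on the entries, some matrix of rank at most $B$ has mean squared error at most $\eta^2$. By separation of convex sets, there is a finitely supported random matrix $M$ of rank at most $B$ with $\E(M_{ix}-A_{ix})^2\le4\eta^2$ at every entry. Thus $\E M$ is within $2\eta$ of $A$, and $\E M_{ix}^2\le4$. The $\gamma_2$ norm of a matrix $N$ equals the maximum of $\|\diag(y)N\diag(z)\|_*$ over unit vectors $y,z$~\cite{lss}. For $N=\E M$, each such value is at most
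\[
\sqrt B\;\E\|\diag(y)M\diag(z)\|_F\le2\sqrt B .\qedhere
\]
\end{proof}

\subsection{From few bases to a kernel}

All our upper bounds on $R$ follow from one statement.

\begin{theorem}\label{thm:master}
Let $0<\eps\le1/2$, and let $k$ be a power of two with $B_\infty(k,\eps)\le\eps^2k/4$. Put
\[
v=k^2\log(3/\eps),\qquad \kappa=\max_{1\le m\le D}\frac{B_\infty(m,\eps)}{\log2m}.
\]
Then for every integer $L\ge1$ and every $q>1$,
\[
R\big(D,(22L+4)\eps\big)\le C_q\,L\,\big(v\kappa\,(\log2D)^{1/L}\big)^q,
\]
where $C_q$ depends only on $q$.
\end{theorem}

\begin{proof}
Fix $S\subseteq\cF$ with $|S|\le D$. By (F4) we may assume that $\cX$ is finite, at the cost of an error $\eps$. Put $\rho=(\log2D)^{1/L}$ and $t_l=2v\rho^l$. The set $S_L=S$ has at most $2^{t_L}$ elements.

Apply Lemma~\ref{lem:step} below for $l=L,\dots,1$. It gives maps $\pi_l:S_l\to S_l$ whose images $S_{l-1}$ have at most $2^{t_{l-1}}$ elements, and the sets $\{f-\pi_lf:f\in S_l\}$ have radius at most $C_q(v\kappa\rho)^q$ at accuracy $22\eps$. By Proposition~\ref{prop:basic}, $R(S_0,3\eps)\le2\sqrt{\kappa(2v+1)}$. Every $f\in S$ is a member of $S_0$ plus one difference from each level. Now apply (F1).
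\end{proof}

The next three lemmas keep the notation of this proof.

\begin{lemma}\label{lem:step}
Let $t\ge2v$, $\rho\ge1$, and $T\subseteq S$ with $|T|\le2^{\rho t}$. There is a map $\pi:T\to T$ with $|\pi(T)|\le2^t$ and
\[
R\big(\{f-\pi f:f\in T\},22\eps\big)\le C_q(v\kappa\rho)^q .
\]
\end{lemma}

\begin{proof}
There are $a_f,b_x\in\bbR^r$, with $r\le\kappa(1+\rho t)\le2\kappa\rho t$, such that $|f(x)-\ip{a_f}{b_x}|\le\eps$ for all $f\in T$ and $x\in\cX$. We may assume that the $a_f$ span $\bbR^r$. If $r=0$, a constant map $\pi$ works. Otherwise $K=\operatorname{conv}\{\pm a_f\}$ is a symmetric convex body, and every $b_x$ lies in $2K^\circ$.

We use Pisier's theorem~\cite[Theorem 7.13 and Corollary 7.16]{pisier}. For every $q>1$ there is $c_q\ge1$ with the following property. Every symmetric convex body $K\subset\bbR^r$ has a centered ellipsoid $\cE$ such that, for all $s\ge1$, the body $K$ is covered by at most $2^{c_qrs^{-2/q}}$ translates of $s\cE$, and $K^\circ$ is covered by at most as many translates of $s\cE^\circ$.

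Choose coordinates in which $\cE$ is the Euclidean ball, transforming the $b_x$ dually. Take $s^{2/q}=8c_qv\kappa\rho$, so that both covers have at most $n=2^{t/(4v)}$ members. They partition $T$ into at most $n$ groups in which $\|a_f-a_g\|\le2s$. They also give a set $Z\subseteq\cX$ of at most $n$ points such that every $x$ has some $x'\in Z$ with $\|b_x-b_{x'}\|\le4s$.

Refine the partition of $T$ by Lemma~\ref{lem:cover}, so that two functions in one group differ by at most $18\eps$ on $Z$. The number of groups is at most
\[
n(2n)^v\le2^{t/4+v+t/4}\le2^t .
\]
Let $\pi$ send each function to a fixed member of its group. Using the approximation at four entries, we obtain for $g=\pi f$
\[
\big|f(x)-g(x)-\ip{a_f-a_g}{b_x-b_{x'}}\big|\le4\eps+|f(x')-g(x')|\le22\eps .
\]
The map $\phi(x)=(b_x-b_{x'})/(4s)$ is the same for all groups. Hence the radius is at most $8s^2$.
\end{proof}

\begin{lemma}\label{lem:cover}
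For every nonempty $Z\subseteq\cX$, the set $S$ can be partitioned into at most $(2|Z|)^v$ groups of uniform diameter at most $18\eps$ on $Z$.
\end{lemma}

\begin{proof}
For each tuple $z\in Z^k$, choose $N_z\subseteq S$ of size at most $(3/\eps)^k$ such that every function in $S$ is within $\eps$ of a member of $N_z$ at $z_1,\dots,z_k$. Let $N=\bigcup_zN_z$, so $|N|\le(3|Z|/\eps)^k$.

Fix $f\in S$ and a distribution $P$ on $Z$, and draw $z\sim P^k$. Symmetrization, the contraction inequality~\cite{lt} and Lemma~\ref{lem:rad} give
\[
\E\max_{h\in S}\Big(\E_P|f-h|-\frac1k\sum_{j}|f(z_j)-h(z_j)|\Big)
\le2\,\E\max_{h\in S}\frac1k\sum_j\sigma_jh(z_j)\le4\eps .
\]
So some $h\in N$ has $\E_P|f-h|\le5\eps$. Since $P$ was arbitrary, the minimax theorem gives a distribution $Q$ on $N$ with $\E_{h\sim Q}|f(x)-h(x)|\le5\eps$ for all $x\in Z$.

Draw $h_1,\dots,h_k$ independently from $Q$. Symmetrization and the second part of Lemma~\ref{lem:rad} give
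\[
\E\max_x\Big|\frac1k\sum_jh_j(x)-\E_Qh(x)\Big|\le4\eps .
\]
Thus $f$ is within $9\eps$ on $Z$ of an average of $k$ members of $N$. Group the functions by this average. There are at most $(3|Z|/\eps)^{k^2}\le(2|Z|)^v$ groups.
\end{proof}

\begin{lemma}\label{lem:rad}
For all $x_1,\dots,x_k\in\cX$, all $f_1,\dots,f_k\in S$ and independent uniform signs $\sigma_j$,
\[
\E\max_{f\in S}\Big|\frac1k\sum_j\sigma_jf(x_j)\Big|\le2\eps,\qquad
\E\max_{x\in\cX}\Big|\frac1k\sum_j\sigma_jf_j(x)\Big|\le2\eps .
\]
\end{lemma}

\begin{proof}
Let $A=(g_i(y_j))$ be any $k\times k$ matrix with $g_i\in S$ and $y_j\in\cX$. It is within $\eps$ of a matrix of rank at most $\eps^2k/4$ and Frobenius norm at most $2k$. By~\eqref{eq:trace}, every Hadamard matrix $W$ of order $k$ satisfies
\[
\ip WA\le\eps k^2+\sqrt k\cdot\frac{\eps\sqrt k}2\cdot2k=2\eps k^2 .
\]
Multiply the columns of a fixed Hadamard matrix by the $\sigma_j$. Each row of the resulting matrix $W$ is a uniform sign vector. Choose $g_i$ to maximize $|\sum_jW_{ij}g_i(x_j)|$. Changing the signs of rows preserves the Hadamard property, so these $k$ maxima add up to at most $2\eps k^2$. Taking expectations proves the first bound. For the second, exchange rows and columns.
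\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and of the upper bound in Theorem~\ref{thm:profile}]
Suppose that $B_\infty(m,\eta)\le\kappa\log2m$ for all $m$, where $\eta^{-2}\le\kappa<\infty$ and $\eta\le1/2$. Since $\log2k\le2\sqrt k$, Theorem~\ref{thm:master} applies at accuracy $\eta$ with the first power of two $k\ge(8\kappa/\eta^2)^2$. Then $v\le\kappa^C$, and $q=2$ gives
\begin{equation}\label{eq:poly}
R\big(D,(22L+4)\eta\big)\le L\,\kappa^C(\log2D)^{2/L}.
\end{equation}
For Theorem~\ref{thm:main}(a), take $L=\lceil\Lambda\rceil+1$, $\eta=\eps/(22L+4)$ and $\kappa=\kappa_0\eta^{-2}$. The last factor in~\eqref{eq:poly} is then at most $4$. The bound on $B_2$ follows from Proposition~\ref{prop:basic}.

For Theorem~\ref{thm:profile}, take any $\eta\le1/200$ with $\kappa(\eta)<\infty$, and $L=\lfloor1/(100\eta)\rfloor$. Then $(22L+4)\eta\le1/4$, $L\le\kappa(\eta)$ and $1/L\le200\eta$. So $\log R(D,1/4)\le C(\log\kappa(\eta)+\eta\Lambda)$.
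\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(a)]
By Proposition~\ref{prop:basic}, $\alpha_2/2=\sup_{\tau>0}\limsup_D\log R(D,\tau)/\Lambda$. We may assume $\alpha_\infty<\infty$. Fix $\tau\le1$, $L$ and $q$, and put $\eps=\tau/(22L+4)$. Since $B_\infty(k,\eps)$ is polylogarithmic in $k$, Theorem~\ref{thm:master} applies with $k$ and $v$ independent of $D$. Also $\kappa\le(\log D)^{\beta+o(1)}$, where $\beta=\max\{\alpha_\infty-1,0\}$. Hence $\alpha_2/2\le q(\beta+1/L)$. Let $L\to\infty$ and $q\to1$. The stated equivalence follows from this bound and $\alpha_\infty\le1+\alpha_2$.
\end{proof}

\subsection{Classes that obey the law without a kernel}

For every $x\ge7$, the interval $[x,2x]$ contains a prime congruent to $1$ modulo $4$~\cite{breusch}. All primes below are of this form. Consider a finite or infinite sequence of primes $29\le p_1\le p_2\le\cdots$. Split its indices into consecutive finite \emph{blocks} $I$, and assume that $p_j$ has a constant value $p_I$ on each block. Put $t_0=1$ and $t_j=p_j^2t_{j-1}$. Lemma~\ref{lem:example} below associates a class to these data.

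\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $a=3,4,\dots$, take a block of length $2^a$ with a prime in $[4^a,2\cdot4^a]$. By Lemma~\ref{lem:example}(i), the class obeys~\eqref{eq:law}. By (ii), block $a$ gives $D_a$ functions with $\log\log D_a\le Ca2^a$ that need radius at least $2^a/8$. For large $D$, the largest $a$ with $Ca2^a\le\Lambda$ has $2^a\ge c\Lambda/\log\Lambda$. This bounds $R$, and Proposition~\ref{prop:basic} then bounds $B_2$.

The domain is countable and each function has finite support. Choose disjointly supported $C^\infty$ bumps $\psi_x:[0,1]\to[0,1]$ with maximum $1$, one for each point $x$. Replacing every function and every basis $f$ by $\sum_xf(x)\psi_x$ preserves all these bounds.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:profile}]
Write $\Psi=\Psi_\kappa(D)$. Since $\kappa(\eps)\ge\eps^{-2}$, we have $\Psi\to\infty$. Since $\kappa(1/200)$ is finite, $\Psi\le\Lambda/100$ for large $D$. So $\eps_1=\Psi/(2\Lambda)$ is at most $1/200$, and~\eqref{eq:psi} gives $\kappa(\eps_1)\ge2^{\Psi/2}$.

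Use a single block of length $J=\lceil2/\eps_1\rceil\le6\Lambda/\Psi$, with a prime $p\in[2^{\Psi/20-1},2^{\Psi/20}]$. For $\eps\ge\eps_1$, Lemma~\ref{lem:example}(i) gives $B_\infty(m,\eps)\le C_0\eps^{-2}\log2m\le\kappa(\eps)\log2m$. For $\eps<\eps_1$ and large $D$,
\[
\eps^2\kappa(\eps)\ge\eps_1^2\,2^{\Psi/2}\ge C_0\,p/J^2,
\]
and also $\eps^2\kappa(\eps)\ge C_0$. So the same lemma shows that the class obeys $\kappa$. Its size has double logarithm at most $2+2J\log p\le2+0.6\Lambda\le\Lambda$. Hence $\log R(D,1/4)\ge\log(\sqrt p/8)\ge\Psi/40-4$.
\end{proof}

\begin{lemma}\label{lem:example}
There is a class $\cF=\bigcup_I\cF_I$ of finitely supported $[0,1]$-valued functions on a countable set with the following properties.

(i) For all $m$ and $0<\eps\le1/2$,
\[
B_\infty(m,\eps)\le C_0\,\eps^{-2}\log(2m)\cdot\max\Big\{1,\ \sup_I\frac{p_I}{|I|^2}\Big\}.
\]
The last factor can be omitted if $\eps\ge2/|I|$ for all $I$.

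(ii) If $I$ ends at index $J$, then $\log|\cF_I|\le4t_J$ and $R(\cF_I,1/4)\ge\sqrt{p_I}/8$.
\end{lemma}

\begin{proof}
\emph{The graphs.} Choose a prime $q_j\in[2^{t_j/2},2^{t_j/2+1}]$ and put $n_j=q_j(q_j^2-1)/2\le2^{2t_j}$. The Ramanujan graph $X^{p_j,q_j}$ of~\cite{lps} gives an $n_j\times n_j$ zero-one matrix $G_j$: its biadjacency matrix if it is bipartite, and its adjacency matrix otherwise. This matrix has $p_j+1$ ones in each row and column. Its second singular value is at most $2\sqrt{p_j}$. The bipartite graph of its ones has girth $g_j\ge2\log_{p_j}q_j\ge t_j/\log p_j$.

A subgraph of minimum degree at least $3$ contains at least $2^{g_j/2-2}$ rows, by exploring to depth $g_j/2-1$ from one row. Since $p_j\ge29$ and $t_j\ge p_j^2$, we have $g_j/2-1>t_j/p_j$. By (F3),
\begin{equation}\label{eq:local}
\text{any $m$ rows of $G_j$ have radius at most $2\sqrt2$ at error $0$, if }\log2m\le t_j/p_j .
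\end{equation}
The whole of $G_j$ has radius at most $\sqrt{p_j+1}$, the Euclidean norm of its rows.

\emph{The class.} Let $\cX$ be the disjoint union of the sets $\cX_I=\prod_{j\in I}\{1,\dots,n_j\}$. For $z\in\cX_I$ define
\[
f_z(x)=\frac1{|I|}\sum_{j\in I}G_j(z_j,x_j)\quad(x\in\cX_I),
\]
and $f_z=0$ outside $\cX_I$. Let $\cF_I=\{f_z:z\in\cX_I\}$.

\emph{Proof of (i).} Fix $m$ functions and put $\ell=\log2m$. The sequence $t_j/p_j=p_jt_{j-1}$ is increasing. Let $j_*$ be the last index at which it is smaller than $\ell$, or $0$ if there is none. We split each function into three groups of terms.

For $j<j_*$, approximate all of $G_j$ within $\eps/4$ by Proposition~\ref{prop:basic}. The total number of bases is at most
\[
C\eps^{-2}\sum_{j<j_*}p_jt_j\le2C\eps^{-2}p_{j_*}t_{j_*-1}\le2C\eps^{-2}\ell,
\]
and none are needed if $j_*\le1$. The weights in each function add up to $1$, so the resulting error is at most $\eps/4$.

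The terms with $j>j_*$ together have radius at most $2\sqrt2$, by~\eqref{eq:local}, the concatenation in (F1), and (F2). So $C\eps^{-2}\ell$ bases approximate them within $\eps/4$.

The term $j=j_*$, in block $I$, has radius at most $\max\{1,\sqrt{p_I+1}/|I|\}$. So $C\eps^{-2}\ell\max\{1,p_I/|I|^2\}$ bases approximate it within $\eps/2$. If $\eps\ge2/|I|$, we can drop it instead.

\emph{Proof of (ii).} We have $\log|\cF_I|\le2\sum_{j\le J}t_j\le4t_J$. Suppose that $\ip{u_z}{\phi(x)}$ approximates $f_z(x)$ within $1/4$, with radius $R$. Under the distribution $\nu_1$, let the pairs $(z_j,x_j)$ be independent uniform edges of the $G_j$. Under $\nu_0$, let $z$ and $x$ be independent and uniform. Then $f_z(x)=1$ under $\nu_1$, while $\E_{\nu_0}f_z(x)\le\max_j(p_j+1)/n_j\le1/4$. Therefore
\[
\E_{\nu_1}\ip{u_z}{\phi(x)}-\E_{\nu_0}\ip{u_z}{\phi(x)}\ge1/4 .
\]
The doubly stochastic matrix $\bigotimes_{j\in I}\big(G_j/(p_I+1)\big)$ has second singular value at most $2/\sqrt{p_I}$. Applying this in each coordinate of the Hilbert space, and then Cauchy--Schwarz, bounds the left side by $2R/\sqrt{p_I}$.
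\end{proof}

\subsection{Bases that beat random projection}

Let $N=2^u$, and let $W(x,y)=(-1)^{x\cdot y}$ be the Walsh matrix on $\mathbb F_2^u$. We use the following result of Malykhin~\cite{mal}, based on~\cite{aw}. There is $\delta\in(0,1)$ such that, for all large $u$, some matrix $M$ of rank at most $N^{1-\delta}$ satisfies $N^{-2}\sum_{x,y}|M(x,y)-W(x,y)|\le N^{-\delta}$.

\begin{proof}[Proof of Theorem~\ref{thm:exp}(b)]
For large $u$, put $T=N^2$, $t=T/u^5$ and $n=\lceil e^t\rceil$. Let $A_u$ be the matrix from Lemma~\ref{lem:walsh} below. Let $\cF$ consist of the rows of all these matrices, placed on disjoint domains. Part (iii) of the lemma and Proposition~\ref{prop:basic} give $B_2(n,1/18)\ge cN\ge c\sqrt{\log n}$. So $\alpha_2\ge1/2$.

Now fix an integer $l\ge2$ and take $D$ functions. We approximate them within $2/l$. Finitely many $u$ have $u<l$ or an error above $1/l$ in part (i), and these cost $O_l(1)$ bases. Among the other $u$, those with $2D\le e^{t/l^2}$ together cost $O_l(\log2D)$ bases, by (ii), (F2) and Proposition~\ref{prop:basic}. The rest have $t<l^2\ln2D$, so $T\le(\log D)^{1+o(1)}$. By (i) they cost
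\[
\sum_uT^{(3-\delta)/2}\le(\log D)^{(3-\delta)/2+o(1)}
\]
bases. Hence $\alpha_\infty\le(3-\delta)/2$.
\end{proof}

\begin{lemma}\label{lem:walsh}
For all large $u$ there is an $n\times n$ matrix $A$ with entries in $[-1,1]$ such that:

(i) $A$ is within $u^{5/2}N^{-\delta}$, entrywise, of a matrix of rank at most $TN^{1-\delta}$;

(ii) for every integer $1\le l\le u$, any set $S$ of at most $\frac12e^{t/l^2}$ rows has $R(S,1/l)\le4l$;

(iii) $R(A,1/6)\ge c\sqrt N$.
\end{lemma}

\begin{proof}
For $i,j\le n$, choose $\theta_i,\psi_j\in\{\pm1\}^T$ and $x_i,y_j\in\mathbb F_2^u$ independently and uniformly. Put
\[
E_{ij}=\frac{\ip{\theta_i}{\psi_j}}{3\sqrt{tT}},\qquad A_{ij}=E_{ij}\,W(x_i,y_j).
\]
By Hoeffding's inequality, with probability $1-o(1)$ any two of the $2n$ sign vectors have inner product at most $3\sqrt{tT}$ in absolute value. Call this event $\Omega$. On $\Omega$ we have $|A_{ij}|\le1$.

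\emph{Proof of (i).} Index the $T$ coordinates by pairs $(a,b)\in\mathbb F_2^u\times\mathbb F_2^u$, and put
\[
M_{ab}(x,y)=M(x+a,y+b)\,W(x,b)\,W(a,y)\,W(a,b).
\]
This matrix has the same rank as $M$, and $|M_{ab}-W|(x,y)=|M-W|(x+a,y+b)$. Hence $\sum_{a,b}|M_{ab}-W|(x,y)\le TN^{-\delta}$ for \emph{every} $x,y$. The required approximation is
\[
\frac1{3\sqrt{tT}}\sum_{a,b}\theta_i(a,b)\,\psi_j(a,b)\,M_{ab}(x_i,y_j).
\]

\emph{Proof of (ii).} Put $h=4l^2$, and consider the bipartite graph of entries with $|A_{ij}|>1/l$. By (F3), it suffices to exclude subgraphs of minimum degree at least $h$ with at most $\frac12e^{t/l^2}$ rows. The smaller side of such a subgraph has $m\le\frac12e^{t/l^2}$ vertices, and some $m$ vertices on the other side each have $h$ neighbors in it.

Fix these two sets. Condition on the vectors of the smaller side, assuming that they satisfy the bounds defining $\Omega$. A signed sum of $h$ of them has squared norm at most $hT+3h^2\sqrt{tT}\le2hT$, since $h\le4u^2$ and $u$ is large. A vertex with $h$ neighbors has inner product at least $3h\sqrt{tT}/l$ with one of at most $(2m)^h$ such sums. This has probability at most
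\[
(2m)^he^{-2ht/l^2}\le e^{-ht/l^2}=e^{-4t},
\]
independently for different vertices. Summing over $l$, the two sides and all the sets, (ii) fails on $\Omega$ with probability at most $2u\sum_{m\ge1}(n^2e^{-4t})^m=o(1)$.

\emph{Proof of (iii).} Let $G$ be the zero-one matrix of pairs with $E_{ij}\ge1/3$. Since $t\to\infty$ and $t=o(T)$, the moderate deviation estimate for the binomial distribution shows that each pair has probability $p=e^{-(1/2+o(1))t}$. Every row and column sum is binomial with parameters $n,p$. So with probability $1-o(1)$ they all lie in $[\Delta/4,\Delta]$, where $\Delta=2np$. Note that $\Delta/(N\ln n)\to\infty$. Fix sign vectors satisfying this event, $\Omega$ and (ii). None of these conditions depends on the labels $x_i,y_j$.

Let $H_{ij}=G_{ij}W(x_i,y_j)$. Averaging over the $y_j$ gives
\[
(\E_yHH^\top)_{ii'}=(GG^\top)_{ii'}\,\mathbf 1[x_i=x_{i'}].
\]
Given $x_i$, the off-diagonal entries of row $i$ are independent, lie in $[0,\Delta]$, and have total mean at most $\Delta^2/N$. By Chernoff's bound we can fix the $x_i$ so that every row sum is at most $3\Delta^2/N$. Then $\|\E_yHH^\top\|\le3\Delta^2/N$.

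The columns of $H$ are now independent and have squared norm at most $\Delta$. The matrix Chernoff inequality~\cite{tropp} gives
\[
\E_y\|HH^\top\|\le C\big(\|\E_yHH^\top\|+\Delta\ln n\big).
\]
So we can fix the $y_j$ with $\|H\|\le C\Delta/\sqrt N$. If $A'_{ij}=\ip{u_i}{\phi(j)}$ is within $1/6$ of $A$ and has radius $R$, then
\[
\frac{n\Delta}{24}\le\sum_{i,j}G_{ij}\Big(E_{ij}-\frac16\Big)\le\ip H{A'}\le\|H\|\,nR .
\]
Thus $R\ge c\sqrt N$.
\end{proof}

\subsection{Bases for boosted trees}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
\emph{Upper bound.} Fix $\nu$. Each $f_i$ is the mean of a random function that is either zero or a signed box indicator. Replace it by an average of $\lceil4/\eps^2\rceil$ samples. For some choice of the samples, the root mean squared error under $\nu$ is at most $\eps/2$.

The $O(D^{3/2})$ sampled boxes cut each axis into $O(D^{3/2})$ cells. Every interval of cells is a disjoint union of $O(\log D)$ dyadic intervals, and every cell lies in $O(\log D)$ of them. Using their indicators as features represents all intervals with radius $O(\log D)$. Tensor products represent all sampled boxes, and hence their signed averages, with radius $O_d(\log^dD)$. Apply Proposition~\ref{prop:basic} with $\eta=\eps/2$.

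\emph{Lower bound.} Put $N=\lfloor D^{1/(2d)}\rfloor$, $m=\lfloor\eps^{-2}\rfloor$ and $n=mN^d\le D$. Let $Q_{ij}=\mathbf 1[j\le i]$ for $i,j\le N$. The matrix $A=I_m\otimes Q^{\otimes d}$ is realized by boxes on $m$ separated grids.

Let $P_{ij}=1/(i-j)$ for $i\ne j$, and $P_{ii}=0$. Hilbert's inequality gives $\|P\|\le\pi$. Also $\sigma=\ip PQ\ge cN\log N$ and $\sum_{i,j}|P_{ij}|=2\sigma$. Put $H=I_m\otimes P^{\otimes d}$. Let $\nu$ be the equal mixture of the uniform distribution on entries and the distribution proportional to $|H|$.

Suppose that $M$ has rank at most $B$ and mean squared error at most $\eps^2$ under $\nu$. The two parts of the mixture give
\[
\|M\|_F\le\frac n{\sqrt m}+\sqrt2\,\eps n\le3\eps n,\qquad
\ip HM\ge m\sigma^d-\sqrt2\,\eps\,m(2\sigma)^d\ge\frac{m\sigma^d}2 .
\]
By~\eqref{eq:trace}, $\frac12n(c\log N)^d\le3\pi^d\eps n\sqrt B$. Hence $B=\Omega_d(\eps^{-2}\log^{2d}D)$.
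\end{proof}

\end{document}
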